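# Swapping the Winner: A Short Proof of the Soft-BoN Guarantee for DPRM

Claude

*Autonomous unpublished manuscript*

## Abstract

DPRM orders the tokens of a diffusion language model by a reward-tilted Gibbs rule, approximated at each stage by Soft Best-of-$N$ (Soft-BoN) sampling. Its approximation theorem bounds the terminal KL error after $T$ stages by $T\sinh^2(\beta/2)/N$. We give a short, self-contained proof that requires no moment estimate for the weights. The total weight of a shortlist is at least $N$, and replacing the winner changes that total by at most $e^\beta-1$. This observation and Hoeffding's lemma give the bound

$$\frac T8\log^2\Big(1+\frac{e^\beta-1}{N}\Big).$$

It is at most half the original bound for all parameters, and it decays as $N^{-2}$. A two-action example shows that this order in $N$ is exact.

## 1. Introduction

A masked diffusion model must decide which position to reveal next. DPRM, the Doob $h$-transform Process Reward Model (Anonymous, 2026; extended in Bu et al., 2026), favors positions with a large expected exponentiated terminal reward. To avoid scoring every position, Soft-BoN samples a shortlist and selects one entry by weight. The first of DPRM's three guarantees, and the only one stated formally in its main text, is that this shortcut costs at most $T\sinh^2(\beta/2)/N$ in terminal KL (Anonymous, 2026, Theorem 3.3). This is the theorem we reprove.

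The difficulty lies in the one-stage estimate, which the source imports from Verdun et al. (2025). Theirs is the simplest earlier proof we know. It bounds the output probabilities from below by averaging over the shortlist. It then reduces the KL to the relative variance of the weights and solves an extremal problem for that variance.

This leads to a question: *is the moment analysis needed?* It is not. We compare two possible winners while holding the rest of the shortlist fixed. The comparison is deterministic, and it confines the log-likelihood ratio to an interval of length $O(1/N)$. Hoeffding's lemma, whose short proof we include, turns that length into a KL bound.

*Table 1. The two proofs, with the imported estimate unfolded.*

| Task | Verdun et al. (2025) with DPRM | This paper |
|---|---|---|
| Describe one selection | Sum over shortlists | Same |
| Control the likelihood ratio | Jensen's inequality for $1/x$ | Each denominator is at least $N$ |
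| Bound the one-stage KL | Jensen's inequality for $\log$; second-moment identity; Bhatia–Davis inequality; maximization over the mean weight | Hoeffding's lemma |
| Pass to $T$ stages | Sum and marginalize | Same |
| Rate for fixed $\beta$ | $T/N$ | $T/N^2$ |

Appendix A discusses the origin of each ingredient, and Appendix B contains the complete proofs.

## 2. Soft-BoN as an Ordering Rule

### 2.1. The reveal process

Fix a finite horizon $T$, an inverse temperature $\beta>0$, and an integer $N\ge1$. A state $s$ records the partial sequence and the stage. Each non-terminal state has a finite action set $\mathcal A(s)$ and a base proposal $q_0(\cdot\mid s)$. We discard actions of proposal probability zero, since neither rule below selects them.

An ordering rule generates a trajectory $(S_0,A_0,\dots,A_{T-1},S_T)$, whose last state determines the output $X_T$. All rules share the initial law and the update from $(S_t,A_t)$ to $S_{t+1}$. That update may be deterministic or random.

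For a terminal reward $R(X_T)\in[0,1]$, the exact process reward $R_t^\star$ defines the weight

$$w(a;s):=e^{\beta R_t^\star(a;s)}=\mathbb E_{q_0}\big[e^{\beta R(X_T)}\mid S_t=s,\ A_t=a\big]\in[1,e^\beta].\tag{1}$$

Our bound uses only this range of values.

### 2.2. Exact and shortlist controllers

**Exact DPRM.** The Gibbs reveal rule is

$$\pi(a\mid s):=\frac{q_0(a\mid s)\,w(a;s)}{Z(s)},\qquad Z(s):=\sum_{a}q_0(a\mid s)\,w(a;s).\tag{2}$$

Write $\mathbb P$ for its trajectory law and $\nu_\beta$ for its terminal law.

With deterministic updates, $w(A_t;S_t)=Z(S_{t+1})$, where $Z(S_T):=e^{\beta R(X_T)}$. The product of the ratios $\pi/q_0$ then telescopes to $e^{\beta R(X_T)}/Z(S_0)$. From a fixed initial state, $\nu_\beta$ is therefore the reward-tilted base law.

**Stagewise Soft-BoN.** At each visited state, fill $N$ slots with fresh independent draws $a_1,\dots,a_N$ from $q_0(\cdot\mid s)$, keeping duplicates. Slot $j$ wins with probability

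$$\frac{w(a_j;s)}{w(a_1;s)+\dots+w(a_N;s)},\tag{3}$$

and its action is applied. Write $\widehat\pi(\cdot\mid s)$ for the law of the winning action, $\widehat{\mathbb P}$ for the trajectory law, and $\widehat\nu_N$ for the terminal law. These laws average over the shortlists.

## 3. Theoretical Guarantee

Throughout, logarithms are natural and

$$\rho:=1+\frac{e^\beta-1}{N}.$$

**Terminal approximation.** The following statement contains the DPRM theorem under its original hypotheses.

**Theorem 3.1 (Terminal error of stagewise Soft-BoN).** *In the setting of Section 2,*

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)\ \le\ \mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})\ \le\ \frac T8\log^2\rho\ \le\ \frac{T\sinh^2(\beta/2)}{2N}.\tag{4}$$

Since $\log\rho\le(e^\beta-1)/N$, the error is also at most $T(e^\beta-1)^2/(8N^2)$. The proof is in Appendix B.1.

*Remark 3.2 (The outer expectation).* Anonymous (2026) writes the left side as $\mathbb E[\mathrm{KL}(\nu_\beta\|\widehat\nu_N)]$. For the output law of the sampler, the KL is a constant and the expectation has no effect. Bu et al. (2026) state the theorem in this form.

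The appendix of the earlier version conditions on the realized shortlists, and under that reading no finite bound holds. Take $T=1$ and two actions with different outputs. The shortlist omits one of them with positive probability, and on that event the conditional KL is infinite.

**Sharpness.** The comparison that proves the theorem also gives a lower bound.

**Proposition 3.3 (Two actions).** *For each $\beta>0$ there is an instance with $T=1$ and two actions such that, for every $N\ge1$,*

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)\ \ge\ \log\cosh\Big(\frac{1-e^{-\beta}}{2N}\Big).\tag{5}$$

For fixed $\beta$, the right side has order $N^{-2}$. For fixed $N$ and $\beta\to0$, both it and $\frac18\log^2\rho$ are asymptotic to $\beta^2/(8N^2)$. Hence neither the order in $N$ nor the constant $1/8$ can be improved in general. The proof is in Appendix B.2.

## 4. Conclusion, Limitation and Future Work

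The DPRM approximation theorem follows from the fact that one entry has little influence on the total weight of a shortlist. Using this fact directly removes the moment analysis and gives the exact order in $N$.

Like the original theorem, ours concerns exact process rewards and the randomized selection (3). It does not cover the practical top-$m$ controller, and we do not revisit the source's separate results on online tracking and optimization. We make no claim that the dependence on $T$ is optimal. Improving it would require using the relation between the weights at different stages.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

Anonymous. DPRM: A plug-in token-ordering module for diffusion language models. Submission to the FoGen Workshop at ICML, 2026.

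Bu, D., Huang, W., Han, A., Wu, S., Wong, H.-S., Zhang, Q., Suzuki, T., and Nitanda, A. DPRM: A plug-in token-ordering module for discrete diffusion models. *arXiv:2604.24357*, 2026.

Cesar, M. and Rogers, R. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In *Algorithmic Learning Theory*, 2021.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, second edition, 2006.

Dong, J., Durfee, D., and Rogers, R. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. *arXiv:1909.13830*, 2019.

Durfee, D. and Rogers, R. Practical differentially private top-$k$ selection with pay-what-you-get composition. In *Advances in Neural Information Processing Systems*, 2019.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

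Huggins, J. H. and Roy, D. M. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1):584–622, 2019.

Liu, Y., Wan, S., and Gündüz, D. ExpBoN: Exponential-noise best-of-$n$ for efficient test-time LLM alignment. *arXiv:2609.21899*, 2026.

Rogers, R. and Steinke, T. A better privacy analysis of the exponential mechanism. *DifferentialPrivacy.org*, 2021.

Verdun, C. M., Oesterling, A., Lakkaraju, H., and Calmon, F. P. Soft best-of-$n$ sampling for model alignment. In *IEEE International Symposium on Information Theory*, 2025. Numbering follows arXiv:2505.03156.

## A. Additional Related Work

**Soft-BoN and importance resampling.** Soft-BoN is sampling importance resampling with exponential weights. The identity (6) below is known: it is the equality in Lemma 1 of Verdun et al. (2025), and Huggins & Roy (2019) give a version for sequential Monte Carlo. Both works then apply Jensen's inequality to obtain a one-sided bound. We instead compare the identity term by term at two actions. The passage from one stage to $T$ stages is standard and is the one used for DPRM. Liu et al. (2026) obtain geometric convergence for a different selection rule.

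**Bounded range.** Log-likelihood ratios confined to a short interval are studied in differential privacy under the name *bounded range* (Durfee & Rogers, 2019; Dong et al., 2019). Lemma B.2 is the KL case of a bound of Cesar & Rogers (2021). Its derivation from the lemma of Hoeffding (1963) appears in Rogers & Steinke (2021). Our contribution is to observe that Soft-BoN has range at most $\log\rho$ relative to its target, and that this suffices for the DPRM theorem.

**The rate in $N$.** For a fixed finite instance, the order $N^{-2}$ is to be expected from the classical $O(1/N)$ bias of self-normalized importance sampling (Agapiou et al., 2017). Theorem 2 of Verdun et al. (2025) asserts an $\Omega(N^{-1/2})$ lower bound in total variation, from which they infer $\Omega(1/N)$ in KL. Theorem 3.1 with $T=1$ shows that these lower bounds cannot hold. Their upper bound is unaffected.

## B. Formal Statements and Proofs

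### B.1. Proof of Theorem 3.1

Beyond calculus, we use only the data-processing inequality: applying the same map to two laws cannot increase their KL divergence (Cover & Thomas, 2006). In the two lemmas, fix a state and omit it from the notation.

**Lemma B.1 (Swapping the winner).** *The values of $g:=\log(\widehat\pi/\pi)$ lie in an interval of length $\log\rho$.*

*Proof.* Let $\sigma$ specify the winning slot and the contents of the other $N-1$ slots. Let $c_\sigma$ be the product of the proposal probabilities of those $N-1$ entries, and let $u_\sigma\ge N-1$ be their total weight. The probability of $\sigma$ with winning action $a$ is $c_\sigma\,q_0(a)\,w(a)/(w(a)+u_\sigma)$. Summing over $\sigma$ and dividing by (2) gives

$$\frac{\widehat\pi(a)}{\pi(a)}=Z\sum_\sigma\frac{c_\sigma}{w(a)+u_\sigma}.\tag{6}$$

Every denominator is at least $N$. Replacing $a$ by another action changes it by at most $e^\beta-1$, and hence by a factor of at most $\rho$. So the whole sum changes by a factor of at most $\rho$. □

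**Lemma B.2 (Hoeffding's lemma for KL).** *If the values of $g=\log(\widehat\pi/\pi)$ lie in an interval of length $\ell$, then $\mathrm{KL}(\pi\|\widehat\pi)\le\ell^2/8$.*

*Proof.* Put $\varphi(\lambda):=\log\sum_a\pi(a)e^{\lambda g(a)}$. Then $\varphi(0)=\varphi(1)=0$ and $\varphi'(0)=-\mathrm{KL}(\pi\|\widehat\pi)$. The second derivative $\varphi''(\lambda)$ is the variance of $g$ under the law proportional to $\pi e^{\lambda g}$. It is at most $\ell^2/4$, because $g$ stays within $\ell/2$ of a constant. Taylor's theorem gives

$$0=\varphi(1)\le-\mathrm{KL}(\pi\|\widehat\pi)+\ell^2/8.\qquad\square$$

*Proof of Theorem 3.1.* The first inequality in (4) is data processing. In the likelihood ratio of the two trajectory laws, the common initial law and state updates cancel. Conditioning each summand on $S_t$ and applying the two lemmas yields

$$\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})=\sum_{t=0}^{T-1}\mathbb E_{\mathbb P}\log\frac{\pi(A_t\mid S_t)}{\widehat\pi(A_t\mid S_t)}\le\frac T8\log^2\rho.$$

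To recover the original form of the bound, use $x\le\sinh x$ at $x=\frac12\log\rho$, and then $N\rho\ge e^\beta$:

$$\log^2\rho\le\frac{(\rho-1)^2}{\rho}=\frac{(e^\beta-1)^2}{N\cdot N\rho}\le\frac{(e^\beta-1)^2}{Ne^\beta}=\frac{4\sinh^2(\beta/2)}{N}.\qquad\square$$

*Remark B.3 (Variable shortlist sizes).* Both lemmas apply state by state. For shortlist sizes $N_t(s)$, the same proof gives

$$\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})\le\frac12\sinh^2(\beta/2)\;\mathbb E_{\mathbb P}\sum_{t=0}^{T-1}\frac1{N_t(S_t)}.$$

This recovers the pathwise statement of Anonymous (2026, Proposition C.23), read as in Remark 3.2.

### B.2. Proof of Proposition 3.3

Take actions $0$ and $1$, with distinct outputs and rewards $0$ and $1$ respectively. Choose $q_0(0)=e^\beta q_0(1)$, so that $\pi$ is uniform. With $d:=\log(\widehat\pi(0)/\widehat\pi(1))$,

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)=-\tfrac12\log\big(4\,\widehat\pi(0)\,\widehat\pi(1)\big)=\log\cosh(d/2).$$

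Put $\delta:=(1-e^{-\beta})/N$. Since $e^\beta+u_\sigma\le Ne^\beta$, the ratio of each term of (6) at action $1$ to the same term at action $0$ is

$$\frac{1+u_\sigma}{e^\beta+u_\sigma}=1-\frac{e^\beta-1}{e^\beta+u_\sigma}\le1-\delta\le e^{-\delta}.$$

Summing over $\sigma$ gives $\widehat\pi(1)\le e^{-\delta}\,\widehat\pi(0)$. Thus $d\ge\delta$, which proves (5). □
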